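# An Energy Proof of Convergence for the Brown–von Neumann Differential Equation in 2×2 Bimatrix Games

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Brown and von Neumann (1950) solved zero-sum games by a differential equation in which probability flows toward the pure strategies that earn more than the current mixture. This BN system makes sense for every finite game. Leal (1986, Theorem A) studied it for 2×2 bimatrix games, with the gains squared, and concluded that its solutions always approach a Nash equilibrium. He starts from the Poincaré–Bendixson theorem and excludes closed orbits and loops of orbits by inspecting phase diagrams, with some degenerate configurations left to the reader.

Later work, which usually leaves the gains unsquared, offers two other routes. The first uses the contraction of area. Rahimi (2009) classifies the dynamics of all 2×2 games, studies stability with Lyapunov functions, and excludes periodic orbits by the Bendixson–Dulac criterion. McCluskey and Muldowney (1998) derive convergence of bounded planar orbits from Bendixson's condition. Ghosh (2026) adapts the underlying flux argument to two-player best-response dynamics with scalar actions and unique, continuous best responses.

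The second route divides the games into classes, as Monderer and Shapley (1996) did for fictitious play. After rescaling, a nondegenerate 2×2 game is equivalent either to a game of common interest or to a zero-sum game. Each class has its own Lyapunov function; see Hofbauer (2000) and Hofbauer and Sandholm (2009). This is the shortest earlier route we know. It needs two different Lyapunov arguments and a separate treatment of degenerate games.

Our purpose is to prove that in every 2×2 bimatrix game, degenerate or not, every solution starting from a pair of mixed strategies converges to a single Nash equilibrium. The proof computes one derivative, the one already needed for the zero-sum class alone. Freezing one variable then gives an inequality valid for all games at once. We use elementary calculus only, with no classification of games, no list of equilibrium sets and no topology of the plane.

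Several ingredients are borrowed. Identity (1) below is the computation of Brown and von Neumann, as developed by Hofbauer and Sandholm and interpreted as passivity by Fox and Shamma (2013). The function $E$ imitates the classical energy of a damped oscillator of Liénard type. The monotonicity we use is also what gives the divergence a fixed sign in the first route. The passage from a finite integral to a zero limit is the argument of Barbălat (1959), which we repeat. The contribution is inequality (3), which we have not seen elsewhere for this system.

Section 2 contains the whole proof. Section 3 gives examples and a bound on the time spent away from approximate equilibrium. Section 4 shows that the same proof covers unsquared gains.

## 2. The BN System and Its Energy

Let $A=[a_{ij}]$ and $B=[b_{ij}]$ be arbitrary real 2×2 payoff matrices. Let $x$ be the probability of the first row, $y$ that of the first column, and $P_1(x,y)$, $P_2(x,y)$ the expected payoffs. The advantage of each player's first strategy over his second,

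$$u(y)=P_1(1,y)-P_1(0,y),\qquad v(x)=P_2(x,1)-P_2(x,0),$$

is an affine function. We denote the slope of $u$ by $a$, and write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$.

By switching to his first or second row, player 1 gains $(1-x)u$ or $-xu$. The squared positive parts of these gains are $Z_{11}=(1-x)^2u_+^2$ and $Z_{12}=x^2u_-^2$, and his BN equation is $dx/dt=Z_{11}-x(Z_{11}+Z_{12})$. Player 2 follows the same rule. Thus Leal's system is

$$
\begin{aligned}
dx/dt&=f(x,y):=(1-x)^3\,u(y)_+^2-x^3\,u(y)_-^2,\\
dy/dt&=g(x,y):=(1-y)^3\,v(x)_+^2-y^3\,v(x)_-^2.
\end{aligned}\tag{A}
$$

The right side is locally Lipschitz. We have $f\ge0$ for $x\le0$ and $f\le0$ for $x\ge1$, and likewise for $g$ and $y$. So a solution starting in $[0,1]^2$ is unique, stays in the square and exists for all $t\ge0$. Fix such a solution. Two facts can be read from (A):

*$f$ is a nonnegative multiple of $u$, and $g$ is nonincreasing in $y$.*

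The most that the players can gain by deviating, their regrets, are

$$r=(1-x)u_++xu_-,\qquad s=(1-y)v_++yv_-.$$

A point is a Nash equilibrium exactly when $r=s=0$.

We first show that the regrets tend to zero. Since $u_+u_-=0$, we have $r^k=(1-x)^ku_+^k+x^ku_-^k$ for $k\ge 1$. In particular $r^3$ is continuously differentiable. As $du/dt=ag$, the chain rule gives

$$
\frac{d}{dt}\frac{r^3}{3}
=\big[-(1-x)^2u_+^3+x^2u_-^3\big]f+\big[(1-x)^3u_+^2-x^3u_-^2\big]ag
=-r^5+afg.\tag{1}
$$

Let $q$ be a point at which $u^2$ is least on $[0,1]$. The function $u^2$ is convex with derivative $2au$, so $au(y)(y-q)\ge0$ on $[0,1]$. Since $f$ is a nonnegative multiple of $u$,

$$a\,f(x,y)\,(y-q)\ge0\quad\text{on }[0,1]^2.\tag{2}$$

Define the energy

$$E(x,y)=\frac{r(x,y)^3}{3}-a\int_0^x g(\xi,q)\,d\xi .$$

Then

$$\frac{dE}{dt}=-r^5+a\,f(x,y)\,\big[g(x,y)-g(x,q)\big]\le -r^5.\tag{3}$$

The equality comes from (1). The inequality comes from (2), because $g$ is nonincreasing in $y$ and so the bracket is a nonpositive multiple of $y-q$.

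Since $E$ is bounded on the square, (3) gives $\int_0^\infty r^5\,dt<\infty$. Moreover $r$ is Lipschitz in $t$, because the path has bounded velocity. If $r\ge\varepsilon>0$ at arbitrarily late times, then $r\ge\varepsilon/2$ on arbitrarily late intervals of a fixed length, and the integral diverges. Hence $r\to0$. Exchanging the players gives $s\to0$.

It remains to see that the path has a limit. Suppose that $x(t)$ does not converge. Then it is not monotone, so $u(y(t))$ takes both signs. This has two consequences. First, the affine function $u$ has a unique zero, which lies in $(0,1)$ and must be $q$. Second, $y(t)$ is not constant, so $v$ is not identically zero and has at most one zero. We may therefore choose $c$ with

$$\liminf x(t)<c<\limsup x(t),\qquad v(c)\ne0,$$

and times $t_n\to\infty$ with $x(t_n)=c$. Since $0<c<1$ and $r\to0$, we get $u(y(t_n))\to0$, that is, $y(t_n)\to q$. Then $s\to0$ gives $s(c,q)=0$, which is impossible because $0<q<1$ and $v(c)\neq0$.

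So $x(t)$ converges, and by symmetry so does $y(t)$. At the limit $r=s=0$ by continuity. We have proved

**Theorem A:** *In every 2×2 bimatrix game, and from every initial condition in $[0,1]^2$, the solution of (A) converges to a single Nash equilibrium as $t\to\infty$.*

## 3. Some Examples and a Uniform Estimate

The energy is easy to compare with the classical Lyapunov function. Suppose that $v$ has slope $b\ne0$. Since $\partial_x\,s(x,q)^3=3b\,g(x,q)$, we have, up to an additive constant,

$$3E=r(x,y)^3-\frac ab\,s(x,q)^3 .$$

The function of Brown and von Neumann, suitably weighted, is the same expression with $s(x,y)$ in place of $s(x,q)$. By (1) and its counterpart for player 2, its derivative is $-3r^5+3(a/b)s^5$. This is a sum of nonpositive terms only when $a/b\le0$. Freezing $y$ at $q$ removes that restriction.

The table gives $3E$, up to a constant, for matching pennies and for three games from Section 3 of Leal (1986).

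| Game | $u(y)$ | $v(x)$ | $3E$ |
|---|---|---|---|
| Matching pennies | $4y-2$ | $2-4x$ | $r^3+\lvert 2x-1\rvert^3$ |
| Prisoner's dilemma | $-1$ | $-1$ | $x^3$ |
| Battle of the sexes | $5y-2$ | $5x-3$ | $r^3-\frac{27}{125}(5x-3)_+^3-\frac{8}{125}(5x-3)_-^3$ |
| Degenerate battle of the sexes | $5y-2$ | $2x$ | $r^3-\frac{108}{25}x^3$ |

One may think of $r^3/3$ as kinetic energy and of the term in $x$ alone as potential energy. The potential is a well in matching pennies and a hill in the battle of the sexes. Inequality (3) does not depend on its shape. In the last game the whole segment $x=0$, $0\le y\le 2/5$ consists of equilibria, which is why Section 2 does not stop at $r,s\to0$.

The inequality also gives an estimate that does not deteriorate near degenerate games. Let $M$ bound $|u|$ and $|v|$ on $[0,1]$. Then $0\le r\le M$, $|a|\le2M$ and $|g|\le M^2$. Hence two values of $E$ on the square differ by at most $M^3/3+2M^3$. Integrating (3) for each player gives

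$$\int_0^\infty (r^5+s^5)\,dt\le \frac{14}{3}M^3 .$$

Thus, for $\varepsilon>0$, the total time during which some player can gain more than $\varepsilon$ by deviating is at most $14M^3/(3\varepsilon^5)$, whatever the initial condition.

## 4. Other Responses to the Gains

Suppose that the players apply functions $\varphi$ and $\psi$ to their gains instead of squaring them. The system becomes

$$
\begin{aligned}
dx/dt&=f(x,y):=(1-x)\,\varphi\big((1-x)u_+\big)-x\,\varphi(xu_-),\\
dy/dt&=g(x,y):=(1-y)\,\psi\big((1-y)v_+\big)-y\,\psi(yv_-).
\end{aligned}\tag{$*$}
$$

**Theorem B:** *Let $\varphi,\psi:\mathbb R\to\mathbb R$ be locally Lipschitz, nondecreasing, zero on $(-\infty,0]$ and positive on $(0,\infty)$. In every 2×2 bimatrix game, every solution of $(*)$ starting in $[0,1]^2$ converges to a single Nash equilibrium.*

**Proof:** The square is invariant as before. On it, $f$ is still a nonnegative multiple of $u$, and $g$ is a nonnegative multiple of $v$ that is nonincreasing in $y$. In particular (2) holds.

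Put $\Phi(z)=\int_0^z\varphi$. Then $\Phi(r)=\Phi((1-x)u)+\Phi(-xu)$ is continuously differentiable, and $uf=r\varphi(r)$. So (1) becomes

$$\frac{d}{dt}\Phi(r)=-\varphi(r)\,uf+afg=-r\varphi(r)^2+afg .$$

With $\Phi(r)$ in place of $r^3/3$ in the definition of $E$, inequality (3) becomes $dE/dt\le-r\varphi(r)^2$. Hence $\int_0^\infty r\varphi(r)^2\,dt<\infty$.

The function $z\varphi(z)^2$ is positive and increasing for $z>0$, and $r$ is Lipschitz in $t$. It follows as before that $r\to0$, and by symmetry $s\to0$. The argument of Section 2 that the path has a limit now applies unchanged. QED

Taking $\varphi(z)=\psi(z)=z_+$ gives the form of the dynamics that is usual today.

**Corollary:** *In every 2×2 bimatrix game, the Brown–von Neumann–Nash dynamics with unsquared gains converge to a single Nash equilibrium from every pair of mixed strategies.*
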